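\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Wi}{W_{2,\mathrm{int}}}
\newcommand{\dg}{d_{\mathrm{geo}}}
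\newcommand{\tM}{\widetilde M}
\newcommand{\hT}{\widehat T}
\newcommand{\hp}{\widehat p}

\title{Sampling under Reconstructed Constraints:\\ Optimal Error and a Threshold in the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling a Gibbs law on an unknown $d$-dimensional manifold $M\subset\R^D$ of reach at least one. The sampler makes local nearest-point queries to an arbitrary compact set within Hausdorff distance $\Delta$ of $M$. Banerjee and Bhattacharyya showed that, in fixed dimension, a distance penalty has Wasserstein error of order $\sqrt\Delta$ and that no penalty strength does better. We determine the optimal error over \emph{all} samplers, up to absolute constants, for $d\ge3$, $D\ge2d+4$ and targets with log-Sobolev constant $K/d$. If $\Delta\le c/D$, the optimal error is $\sqrt{Kd}\,\Delta$, and polynomially many queries attain it. Once $\Delta$ exceeds $1/D$ by a logarithmic factor, the optimal error jumps to $K\sqrt{D\Delta/d}$, provided this is below the trivial scale $\sqrt K$. It stays there for every query budget from polynomial to $e^{cD\Delta}$. With unlimited queries the optimal error is $\sqrt K\min\{\sqrt d\,\Delta,\sqrt\Delta\}$. Thus the square-root loss can be removed below the threshold, and every efficient sampler suffers it above the threshold.
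\end{abstract}

\section{Introduction}

In many constrained sampling problems the constraint is the output of an earlier estimation step. One wishes to sample from
\begin{equation}
 \pi_M(dy)\propto e^{-g(y)}\operatorname{Vol}_M(dy),
 \tag{Target}\label{eq:target}
\end{equation}
where $M\subset\R^D$ is a $d$-dimensional manifold, but one only has a reconstruction $A$ with $d_H(A,M)\le\Delta$. The set $A$ may be a point cloud, a union of convex hulls, or the range of a fitted model. It need not be smooth or have dimension $d$.

\citet{bb2026} showed that Hausdorff accuracy is enough for consistency. They sample from an ambient law of the form
\begin{equation}
 \nu_\kappa(dx)\propto \exp\{-g(x)-\tfrac\kappa2\chi(d_A(x)^2)\}\,dx,
 \tag{Penalty Method}
\end{equation}
where $\chi$ caps the distance below the reach of $M$. For a fixed model, the best $\kappa$ gives Wasserstein error $O(\sqrt\Delta)$, and they prove that this is sharp within the penalty family. Their guarantee needs $\Delta$ to be exponentially small in $d$, and their iteration bound is exponential in $\kappa$. This leaves the underlying question open. How much accuracy must \emph{any} efficient sampler lose because its constraint is reconstructed?

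Two simple observations suggest the relevant scales. Take the reach to be one. First, moving part of a unit sphere outward by $\Delta$ multiplies its volume by $(1+\Delta)^d$. So $A$ determines the density of the target only up to a factor of about $e^{d\Delta}$. Second, suppose $A$ contains a ball of radius $\Delta$ centered at a point of $M$. A query at distance of order one from this point is answered by the ball, unless its tangential component is at least of order $\sqrt\Delta$. A random unit vector has a component of order $D^{-1/2}$ along a given direction. So $A$ can conceal about $D\Delta$ tangent directions.

We show that these two effects account for the whole error. Let $K/d$ bound the log-Sobolev constant of $\pi_M$. Theorem~\ref{thm:main} gives the following optimal Wasserstein errors, with matching upper and lower bounds up to absolute constants.
\begin{center}
\begin{tabular}{lll}
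\hline
Reconstruction error & Query budget & Optimal error\\
\hline
$\Delta\le c$ & unlimited & $\sqrt K\min\{\sqrt d\,\Delta,\sqrt\Delta\}$\\
$\Delta\le c/D$ & polynomial or larger & $\sqrt{Kd}\,\Delta$\\
$C\log(DK)/D\le\Delta\le d/(KD)$ & polynomial to $e^{cD\Delta}$ & $K\sqrt{D\Delta/d}$\\
\hline
\end{tabular}
\end{center}
The ambient dimension has no effect on what $A$ determines, but it controls what can be extracted from $A$ efficiently. Near $\Delta=1/D$, the error of the best efficient sampler jumps by a factor of about $\sqrt K\,D/d$.

\medskip
\noindent\textbf{Technical Developments}:
\begin{enumerate}
\item A nearest point of a rough set has an adversarial tangential error, which a Markov chain turns into a false drift. We combine queries at distance $\sqrt\Delta$ with queries at distance of order one to apply the tangent projector with error $O(\sqrt\Delta)$ (Lemma~\ref{lem:routine}). This costs $O(\log(1/\Delta))$ queries in any dimension. Our sampler uses it to keep only the normal part of each correction, and a random sign centers the error in its noise.
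\item Below the threshold, we use the rough oracle to simulate an arbitrarily accurate oracle for one fixed smooth manifold $\tM$ (Proposition~\ref{prop:surrogate}). This manifold is never built globally. Its tangent spaces are wrong at order $\sqrt\Delta$, but its volume element is wrong only at order $d\Delta$. This removes the square root.
\item Above the threshold, we construct a well-conditioned manifold whose mass lies far from a slice of codimension about $D\Delta$. Thickening the slice by $\Delta$ hides the rest of the manifold from exponentially many queries (Theorem~\ref{thm:query}).
\end{enumerate}

\section{Background and Related Literature}

Samplers for an exactly known manifold include projected diffusions \citep{clv2008} and constrained Metropolis chains \citep{zappa2018}. Quantitative results for Riemannian Langevin methods appear in \citet{cheng2022}, \citet{gatmiry2022} and \citet{zhan2026}. The normal correction in our algorithm is related to the landing mechanism of \citet{jeon2025}, which uses derivatives of exact constraint functions. Our subject is the error caused by an inexact constraint, which does not arise in these works.

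For learned constraints, the closest work is \citet{bb2026}. \citet{li2025} recover the uniform law on a manifold from an inexact score, in a small-noise limit. Square-root stability of measures attached to Hausdorff-close sets goes back to \citet{ccm2010}. From $N$ observations on a $C^2$ manifold, \citet{divol2021,divol2022} estimates the manifold and its volume measure at rate $(\log N/N)^{2/d}$. \citet{aamari2020} reconstruct a manifold from a seed point and inexact projection and tangent routines, with order $\Delta^{-d/2}$ calls. These reconstruction methods are global, so their cost is exponential in $d$.

Several of our tools have precedents. Defining a manifold as a zero set through averaged projectors follows \citet{fefferman2018}. We replace their partition of unity by a Gaussian average, which can be evaluated in polynomial time. Converting local Wasserstein errors into relative entropy is in the spirit of \citet{altschuler2024}. Hiding random directions from an oracle is a standard device in optimization \citep{nemirovski1994,singer2015,risteski2016}. Limits on Euclidean sampling with inexact scores are studied by \citet{cao2026} and \citet{gu2026}. In our problem the score is exact and the support is wrong. To our knowledge, matching bounds over all samplers were not previously known for this problem.

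\section{Model and notation}\label{sec:model}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|X\|_p=(\E|X|^p)^{1/p}$. The distance to a set $A$ is $d_A$, and $d_H$ is the Hausdorff distance. The Wasserstein distance $W_2$ uses the Euclidean cost, while $\Wi$ uses the geodesic distance $\dg$ of $M$. For $y\in M$, the orthogonal projectors onto the tangent and normal spaces are $T_y$ and $N_y$. The reach of $M$ is the supremum of the distances up to which the nearest point $P_M(x)$ is unique.

The letters $c,C$ denote positive \emph{absolute} constants that may change between occurrences, and $\asymp$ means equality up to such constants. No constant depends on $d$ or $D$.

\begin{assumption}[True manifold]\label{ass:M}
The set $M\subset\R^D$ is a smooth compact connected submanifold without boundary, of dimension $1\le d<D$, and $\Reach(M)\ge\tau$.
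\end{assumption}

\begin{assumption}[Potential and target]\label{ass:g}
On a ball containing $\{d_M\le\tau\}$, the potential $g$ is $C^2$, with $|\nabla g|\le d/\tau$ and $\|\nabla^2g\|\le d/\tau^2$. For some $K\ge1$, the law \eqref{eq:target} satisfies
\[
 \operatorname{Ent}_{\pi_M}(f^2)\le2\Lambda\int|\nabla_Mf|^2\,d\pi_M
 \quad\text{for all smooth }f,\qquad \Lambda:=K\tau^2/d .
\]
\end{assumption}

We call $\Lambda$ a log-Sobolev constant. Every $C^2$ potential satisfies Assumption~\ref{ass:g} for small enough $\tau$ and large enough $K$. The uniform law on a sphere of radius $\tau$ has $K=1$. By the Poincar\'e inequality, $\pi_M$ is within $W_2$-distance $\tau\sqrt K$ of the point mass at its mean. Hence $\tau\sqrt K$ is the trivial scale of error. Smoothness of $M$ is used only qualitatively. A $C^2$ manifold can be replaced by a $C^2$-close smooth one, at the cost of constant factors in $\tau$, $K$ and the tolerance $\Delta$ below.

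\begin{assumption}[Access to the reconstruction]\label{ass:A}
The set $A\subset\R^D$ is compact and $d_H(A,M)\le\Delta$. The sampler is given one point $x_0\in A$ and an oracle $\cO$. If $d_A(z)\le\tau$, then $\cO(z)$ is a nearest point of $A$ to $z$, with ties broken by a fixed Borel rule. Otherwise the oracle only reports that $z$ is far.
\end{assumption}

One query gives the capped penalty of \citet{bb2026} and, where it exists, its gradient. So the model contains the penalty method and its gradient-based variants.

A sampler is a randomized adaptive algorithm that knows $d,D,\tau,K,\Delta$ and $g$, and outputs a point $X\in\R^D$. Define
\[
 \cR_Q:=\inf_{\text{samplers with at most $Q$ queries}}\ \sup_{(M,g,A,x_0)}W_2(\Law(X),\pi_M),
\]
where the supremum is over instances satisfying Assumptions~\ref{ass:M}--\ref{ass:A}. Define $\cR_\infty$ in the same way for samplers that are given all of $A$. Throughout,
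\[
 \delta:=\Delta/\tau,\qquad \theta:=\sqrt\delta,\qquad \eps:=\sqrt{D\delta/d},\qquad B:=d\delta .
\]

Our first sampler needs less than Assumption~\ref{ass:A}.
\begin{definition}
A \emph{$\Delta$-projector} for $M$ is a possibly randomized procedure that, given $z$ with $d_M(z)\le\tau/4$, returns a point $a$ with $d_M(a)\le\Delta$ and $|z-a|\le d_M(z)+\Delta$.
\end{definition}
The oracle $\cO$ is a $\Delta$-projector when $\delta\le1/2$. We use the symbol $\cO$ for both.

\paragraph{Standard facts.} We use the following for $y,y'\in M$.
\begin{enumerate}
\item[(G1)] $|N_y(y'-y)|\le|y'-y|^2/(2\tau)$. Conversely, this inequality for all pairs implies $\Reach(M)\ge\tau$ \citep[Theorem~4.18]{federer1959}. In particular the second fundamental form has norm at most $1/\tau$.
\item[(G2)] $P_M(y+w)=y$ for normal $w$ with $|w|<\tau$, and $P_M$ is $2$-Lipschitz on $\{d_M\le\tau/2\}$ \citep[Theorem~4.8]{federer1959}.
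\item[(G3)] $\|T_y-T_{y'}\|\le|y-y'|/\tau$, and $\dg(y,y')\le2|y-y'|$ if $|y-y'|\le\tau$ \citep{blw2019}. Hence $\|T_y-T_{y'}\|_F\le\sqrt{2d}\,|y-y'|/\tau$.
\end{enumerate}
We also use the usual rules for log-Sobolev constants \citep{bgl2014}. They tensorize. An $L$-Lipschitz image multiplies them by at most $L^2$. A change of density by a factor in $[1/b,b]$ multiplies them by at most $b^2$ (Holley--Stroock). The bound $\operatorname{Ric}+\operatorname{Hess}g\ge\lambda>0$ gives the constant $1/\lambda$ (Bakry--\'Emery), and the unit sphere $\Sph^m$ has constant $1/m$. Finally, writing $\KL(\nu)$ for the entropy of $\nu$ relative to $\pi_M$, the Otto--Villani theorem gives
\begin{equation}\label{eq:T2}
 \Wi(\nu,\pi_M)^2\le2\Lambda\KL(\nu).
\end{equation}

\section{Algorithm and Main Results}

\paragraph{Tangent projection from two scales.} Given $x$ with $d_M(x)\le\tau/4$, put $a=\cO(x)$ and define the difference quotient
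\[
 q_s(v):=\frac{\cO(a+s\tau v)-a}{s\tau}.
\]
For a unit vector $u$, start from $v_0=0$ and iterate
\begin{equation}\label{eq:twoscale}
 v_{j+1}:=q_\theta(v_j)+q_{1/50}(u-v_j),\qquad 0\le j<J:=\lceil\log_2(1/\theta)\rceil .
\end{equation}
The short query removes the normal part of $v_j$. The long query detects the tangential part that is left in $u-v_j$. Set $\hT_x(u):=v_J$, and extend $\hT_x$ to all vectors by positive homogeneity. The map $\hT_x$ need not be linear, odd or continuous. Finally, set
\[
 \hp(x):=a+\hT_x(x-a).
\]
Let $\clip$ denote the nearest-point map onto the ball of radius $\tau/8$ about the origin.

\begin{algorithm}[ht]
\caption{Symmetrized Langevin Sampler Using the Reconstructed Set}\label{alg:main}
\begin{algorithmic}[1]
\Require A point $x_0$ with $d_M(x_0)\le\Delta$, and a $\Delta$-projector
\State $h\gets\eps^2\tau^2/d$, \quad $n_{\rm it}\gets\lceil\eps^{-2}\rceil\,(1+\lceil2K\log(1/\eps)\rceil)$
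\For{$k=0,\dots,n_{\rm it}-1$}
\State Draw $\zeta_k\sim\mathcal N(0,I_D)$ and compute $w_k\gets\clip(\sqrt{2h}\,\hT_{x_k}(\zeta_k))$
\State Draw an independent uniform sign $s_k\in\{-1,1\}$
\State $x_{k+1}\gets\hp(x_k)-h\,\hT_{x_k}(\nabla g(x_k))+s_kw_k$
\EndFor
\State\Return $x_{n_{\rm it}}$
\end{algorithmic}
\end{algorithm}

We can now state the main theorem.

\begin{theorem}[Optimal error under a reconstructed constraint]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $D\ge2d+4$, $K\ge C$ and $0<\delta\le c$, and put $Q_*:=(DK/\delta)^C$.
\begin{enumerate}
\item[(a)] With unlimited queries,
\[
 \cR_\infty\asymp\tau\sqrt K\,\min\{\sqrt d\,\delta,\ \sqrt\delta\}.
\]
\item[(b)] If $\delta\le c/D$ and $Q\ge Q_*$, then
\[
 \cR_Q\asymp\tau\sqrt{Kd}\,\delta .
\]
\item[(c)] If $Q_*\le Q\le e^{cD\delta}$ and $\delta\le d/(KD)$, then
\[
 \cR_Q\asymp\tau K\sqrt{D\delta/d},
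\]
and Algorithm~\ref{alg:main} attains this error. For the same budgets and $\delta>d/(KD)$, one has $\cR_Q\ge c\tau\sqrt K$.
\end{enumerate}
\end{theorem}

The proof has three parts.
\begin{enumerate}
\item \textbf{The square-root bound.} Theorem~\ref{thm:langevin} analyzes Algorithm~\ref{alg:main} and gives the upper bound in (c).
\item \textbf{The linear bound.} Theorem~\ref{thm:linear} gives the upper bounds in (a) and (b). For (b) it runs the same algorithm on a smoothed constraint.
\item \textbf{Sharpness.} Theorems~\ref{thm:info} and~\ref{thm:query} give the lower bounds.
\end{enumerate}
The upper bounds hold for all $1\le d<D$ and $K\ge1$. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The square-root bound}

\begin{theorem}[Error of Algorithm~\ref{alg:main}]\label{thm:langevin}
Suppose Assumptions~\ref{ass:M} and~\ref{ass:g} hold and $\eps\le c$. With any $\Delta$-projector, Algorithm~\ref{alg:main} makes at most $CK\eps^{-2}\log(1/\eps)\log(1/\delta)$ queries, and its output satisfies
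\[
 W_2(\Law(x_{n_{\rm it}}),\pi_M)\le CK\eps\tau .
\]
\end{theorem}

When $K$ and $D/d$ are bounded, the error, the number of queries and the tolerated reconstruction error are all independent of the dimension. The theorem follows from the next three results, which are stated under its hypotheses with $\tau=1$.

\begin{lemma}[Accuracy of the two-scale iteration]\label{lem:routine}
If $d_M(x)\le1/4$ and $y=P_M(x)$, then for every $u\in\R^D$,
\[
 |\hT_x(u)-T_yu|\le C\theta|u| .
\]
Moreover, $|\hp(x)-y|\le C(\Delta+\theta d_M(x))$ and $|T_y(\hp(x)-y)|\le C\theta(\Delta+d_M(x))$.
\end{lemma}

Let $\cP_s$ be the semigroup of the Langevin diffusion on $M$. Its generator $\mathcal L$ is the Laplace--Beltrami operator minus $\langle\nabla_Mg,\nabla_M\,\cdot\,\rangle$. Put $k_0:=\lceil\eps^{-2}\rceil$ and $t:=k_0h\in[1/d,2/d]$.

\begin{proposition}[Tracking the diffusion over one block]\label{prop:track}
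For every $k$, we have $d_M(x_k)\le1/4$ and $\|d_M(x_k)\|_2\le C\eps^2$. The points $y_k:=P_M(x_k)$ satisfy
\[
 \Wi\bigl(\Law(y_{k+k_0}),\Law(y_k)\cP_t\bigr)\le C\eps .
\]
\end{proposition}

The diffusion need not contract in Wasserstein distance. We therefore add up the errors of successive blocks in entropy.

\begin{lemma}[Accumulation of errors]\label{lem:entropy}
If laws $\mu_0,\mu_1,\dots$ on $M$ satisfy $\Wi(\mu_{j+1},\mu_j\cP_t)\le\eta$ for all $j$, then
\[
 \Wi(\mu_{j+1},\pi_M)\le CK\bigl(e^{-j/(2K)}+\eta\bigr).
\]
\end{lemma}

\subsection{The linear bound}

\begin{theorem}[Removing the square root]\label{thm:linear}
Suppose Assumptions~\ref{ass:M}--\ref{ass:A} hold and $\delta\le c$. A sampler that knows $A$ can achieve error at most $C\tau\sqrt K\min\{\sqrt d\,\delta,\sqrt\delta\}$. If $D\delta\le c$, the same bound is achieved with $(DK/\delta)^C$ queries.
\end{theorem}

We again state the ingredients with $\tau=1$. The first says that errors in the tangent spaces affect the Gibbs law only at second order.

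\begin{lemma}[Comparison of Gibbs laws]\label{lem:compare}
Let $\Delta\le c$, and let $M'$ be a smooth submanifold, with tangent projectors $T'_x$, such that $P_M:M'\to M$ is a diffeomorphism. Suppose that for all $x\in M'$, with $y=P_M(x)$,
\[
 |x-y|\le C\Delta,\qquad \|N_yT_x'\|\le\tfrac12,\qquad\|N_yT'_x\|_F^2\le CB .
\]
Then $W_2(\pi_{M'},\pi_M)\le C\sqrt\Lambda\min\{B,\sqrt B\}$, and $\pi_{M'}$ has log-Sobolev constant $Ce^{CB}\Lambda$.
\end{lemma}

\begin{proposition}[A smooth constraint simulated from a rough one]\label{prop:surrogate}
Suppose $D\Delta\le c$. There is a smooth manifold $\tM$, determined by the oracle, that satisfies the hypotheses of Lemma~\ref{lem:compare} and has reach at least $\widetilde\tau:=c_1\sqrt{\Delta/d}$, where $c_1$ is absolute. Let $d_{\tM}(z)\le\widetilde\tau/4$ and $0<\eta<1$. With $(D/(\Delta\eta))^C$ queries one can compute a point that lies within $\eta$ of $P_{\tM}(z)$ with probability at least $1-\eta$.
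\end{proposition}

Between queries, this procedure only forms averages and performs standard matrix computations.

\begin{remark}[Point clouds]
For a fixed model, the reconstruction used by \citet{bb2026} has $\Delta$ of order $(\log N/N)^{2/d}$ with high probability. Theorem~\ref{thm:linear} then gives a sampling error of the same order, in place of $(\log N/N)^{1/d}$, with polynomially many queries. This agrees with the estimation rate of \citet{divol2022}, although we use nothing about the reconstruction except its Hausdorff error.
\end{remark}

\section{Sharpness over All Samplers}

Both lower bounds hold for the uniform law, that is, with $g=0$.

\begin{theorem}[Unlimited queries]\label{thm:info}
If $d\ge3$, $D\ge d+2$, $K\ge C$ and $\delta\le c$, then
\[
 \cR_\infty\ge c\tau\sqrt K\min\{\sqrt d\,\delta,\sqrt\delta\}.
\]
\end{theorem}

\begin{theorem}[Exponential query lower bound]\label{thm:query}
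If $D\ge2d+4$, $K\ge C$, $C/D\le\delta\le c$ and $Q\le e^{cD\delta}$, then
\[
 \cR_Q\ge c\tau\min\bigl\{K\sqrt{D\delta/d},\ \sqrt K\bigr\}.
\]
\end{theorem}

The hard manifolds are products of two spheres, in which the radius of the first varies over the second. A small change in this radius moves a large amount of volume. In Theorem~\ref{thm:query} the radius must also have zero gradient on the slice that contains $x_0$, so that queries near the slice reveal nothing. The main step is to flatten it there without creating a bottleneck.

\section{Example: A Gibbs law on a high-dimensional sphere}

Let $d\ge2$ and $D=3d$. Let $M$ be a unit $d$-sphere in an unknown position, and take $g(x)=(d/4)x_1$. The sampler is not told that $M$ is a sphere.

\begin{proposition}[Sphere specialization]\label{prop:sphere}
Let $A$ be any compact set with $d_H(A,M)\le\Delta\le c$. Algorithm~\ref{alg:main} has error at most $C\sqrt\Delta$ and makes at most $C\Delta^{-1}\log^2(1/\Delta)$ queries. If $\Delta\le c/d$, then error $C\sqrt d\,\Delta$ is achievable with $(d/\Delta)^C$ queries.
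\end{proposition}

In this example, Theorem~1 of \citet{bb2026} requires $\kappa\ge(3/2)^d$ and $\Delta\sqrt\kappa\le1$. It therefore applies only when $\Delta\le(2/3)^{d/2}$.

\section{Conclusion}

An efficient sampler can make optimal use of a reconstruction whose error is below a constant multiple of $\tau/D$. A logarithmic factor above this level, the best possible error is of square-root order and depends on the ambient dimension.

Two questions remain. First, for polynomial budgets our bounds do not match in the window $c\le D\delta\le C\log(DK)$, and Theorem~\ref{thm:query} does not cover small codimension. Second, that theorem uses a worst-case starting point and the fact that the oracle is local. We do not know the optimal error when the sampler also receives typical points of $M$, or can query far beyond the reach.

\appendix
\section{Appendix}\label{sec:proofs}

All statements are invariant under scaling. We take $\tau=1$ in Sections~\ref{app:routine}--\ref{app:linear}. There, $\theta^2=\Delta\le\eps^2=hd$.

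\subsection{Proof of Lemma~\ref{lem:routine}}\label{app:routine}

\paragraph{Preliminary estimates.} Let $y\in M$ and $|u|\le1/2$, and write $P_M(y+u)=y+T_yu+R$. Then
\begin{equation}\label{eq:lin}
 |T_yu+R|\le2|T_yu|,\qquad |N_yR|\le2|T_yu|^2,\qquad |T_yR|\le2|T_yu|\,d_M(y+u).
\end{equation}
The first bound is (G2) applied to $y+u$ and $y+N_yu$. The second then follows from (G1). For the third, the vector $v=N_yu-R$ is normal at $P_M(y+u)$ and has length $d_M(y+u)$. Since $T_yR=-T_yv$, (G3) applies. Consequently,
\begin{equation}\label{eq:lin2}
 |R|\le4|u||T_yu|,\qquad d_M(y+u)\le|N_yu|+4|T_yu|^2,
\end{equation}
where the second bound comes from applying the first to $T_yu$.

Next let $\rho=d_M(z)\le1/4$, $y=P_M(z)$ and $y'=P_M(\cO(z))$. By (G1),
\[
 (\rho+2\Delta)^2\ge|z-y'|^2\ge\rho^2+(1-\rho)|y-y'|^2 .
\]
Therefore
\begin{equation}\label{eq:oracle}
 |\cO(z)-P_M(z)|\le C\sqrt{\Delta(d_M(z)+\Delta)} .
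\end{equation}

\paragraph{The iteration.} Let $a=\cO(x)$, and let $T,N$ be the projectors at $P_M(a)$. The vector $a-P_M(a)$ is normal and has length at most $\Delta$. Let $|v|\le2$ and $\theta\le s\le1/50$. By \eqref{eq:lin2}, $d_M(a+sv)\le\Delta+s|Nv|+16s^2$. Combining \eqref{eq:lin2} and \eqref{eq:oracle} gives
\[
 |q_s(v)-Tv|\le4(\Delta+2s)|Tv|+C\theta+C\theta\sqrt{|Nv|/s}.
\]
In particular,
\[
 |q_\theta(v)-Tv|\le\tfrac14|Nv|+C\theta,\qquad |q_{1/50}(v)-Tv|\le\tfrac14|Tv|+C\theta .
\]
Let $|u|=1$ and $e_j=v_j-Tu$, and suppose $|e_j|\le1$, as holds for $j=0$. Then $|v_j|\le2$ and $|u-v_j|\le2$. Also $Nv_j=Ne_j$ and $T(u-v_j)=-Te_j$. So \eqref{eq:twoscale} gives
\[
 |e_{j+1}|\le\tfrac12|e_j|+C\theta\le1 .
\]
By induction, $|e_J|\le C\theta$. For $y=P_M(x)$, \eqref{eq:oracle} gives $|P_M(a)-y|\le C\theta$. By (G3) we may replace $T$ by $T_y$, which proves the first claim.

Since $T_y(x-y)=0$,
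\[
 \hp(x)-y=N_y(a-y)+\bigl[\hT_x(x-a)-T_y(x-a)\bigr].
\]
The first term has length at most $\Delta+|P_M(a)-y|^2/2\le C\Delta$. The bracket has length at most $C\theta(d_M(x)+\Delta)$. Both remaining claims follow.\qed

\subsection{Proof of Proposition~\ref{prop:track}}

Let $\cF_k$ be the past before step $k$. The vector $\xi_k:=s_k\zeta_k$ is standard Gaussian and independent of $\cF_k$. Write $\rho_k=d_M(x_k)$, $T=T_{y_k}$, $N=N_{y_k}$ and $u=x_{k+1}-y_k$. All moments below have order at most $32$.

\paragraph{Step 1: the chain stays near $M$.} If $\rho_k\le1/4$, Lemma~\ref{lem:routine} gives $|u|\le C\eps+1/8\le1/4$. So $\rho_k\le1/4$ for all $k$. Put
\[
 \omega:=s_kw_k-\sqrt{2h}\,T\xi_k=s_k\bigl(w_k-\sqrt{2h}\,T\zeta_k\bigr).
\]
The independent sign gives $\E[\omega\mid\cF_k]=0$. Since $|\clip(v)-v|\le8|v|^2$,
\[
 |\omega|\le C\theta\sqrt h\,|\zeta_k|+Ch\bigl(|T\zeta_k|^2+\theta^2|\zeta_k|^2\bigr).
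\]
Now $\theta\sqrt{hD}=hd=\eps^2$, so the conditional $L^p$ norms of $\omega$ are at most $C\eps^2$. By Lemma~\ref{lem:routine},
\[
 |u-\sqrt{2h}\,T\xi_k|\le C(\eps^2+\theta\rho_k)+|\omega| .
\]
Thus the conditional $L^p$ norms of $u$ are at most $C\eps$. By \eqref{eq:lin2}, $\|\rho_{k+1}\|_{16}\le C\eps^2+C\theta\|\rho_k\|_{16}$. As $\rho_0\le\Delta$, we obtain $\|\rho_k\|_{16}\le C\eps^2$ for all $k$.

\paragraph{Step 2: a common form for the increments.} Write $y_{k+1}=y_k+Tu+R$ as in \eqref{eq:lin}. Then
\begin{equation}\label{eq:incr}
 y_{k+1}-y_k=\sqrt{2h}\,T\xi_k-h\nabla_Mg(y_k)+\mathsf m+\mathsf b+\mathsf n,
\end{equation}
where $\mathsf m=T\omega$, $\mathsf n=NR$, and
\[
 \mathsf b=T(\hp(x_k)-y_k)-hT\bigl[\hT_{x_k}(\nabla g(x_k))-\nabla g(y_k)\bigr]+TR .
\]
Lemma~\ref{lem:routine} and \eqref{eq:lin} give $|\mathsf n|\le2|u|^2$ and
\[
 |\mathsf b|\le C\theta(\Delta+\rho_k)+C\eps^2(\theta+\rho_k)+2|u|\rho_{k+1}.
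\]
Hence $\mathsf n$ is normal at the starting point of the step, and
\begin{equation}\label{eq:mbn}
 \E[\mathsf m\mid\cF_k]=0,\qquad\|\mathsf m\|_8+\|\mathsf n\|_8\le C\eps^2,\qquad
 \E[|\mathsf n|\mid\cF_k]\le C\eps^2,\qquad\|\mathsf b\|_8\le C\eps^3 .
\end{equation}

Using independent Brownian bridges, build a Brownian motion $W$ in $\R^D$ with increments $W_{(k+1)h}-W_{kh}=\sqrt h\,\xi_k$. Add its past to the filtration. At the beginning of the block, start the Langevin diffusion at the projected position of the chain. In It\^o form it solves
\[
 dY_s=\sqrt2\,T_{Y_s}\,dW_s+\bigl(\mathsf H(Y_s)-\nabla_Mg(Y_s)\bigr)ds,
\]
where $\mathsf H$ is the trace of the second fundamental form \citep[Chapter~3]{hsu2002}. The vector $\mathsf H$ is normal and $|\mathsf H|\le d$. By (G3), $\nabla_Mg$ is $2d$-Lipschitz for the Euclidean distance.

Write $Y=Y_{kh}$, and let the integrals below run over $[kh,(k+1)h]$. The increment of the diffusion has the form \eqref{eq:incr}, with $Y$ in place of $y_k$ and with
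\begin{gather*}
 \mathsf m'=\sqrt2\int(T_{Y_s}-T_Y)\,dW_s,\qquad \mathsf n'=N_Y\int\mathsf H(Y_s)\,ds,\\
 \mathsf b'=\int\bigl[(T_Y-T_{Y_s})\mathsf H(Y_s)-\nabla_Mg(Y_s)+\nabla_Mg(Y)\bigr]ds .
\end{gather*}
The Burkholder--Davis--Gundy inequality, whose constants do not depend on the dimension, gives $\|Y_s-Y\|_8\le C\eps$ on this interval. With (G3), it also gives $\|\mathsf m'\|_8\le C\sqrt{hd}\,\eps$. Moreover $|\mathsf n'|\le hd$ and $\|\mathsf b'\|_8\le Chd\eps$. So \eqref{eq:mbn} also holds for the primed terms.

\paragraph{Step 3: the coupling.} Let $e_k=y_k-Y_{kh}$, $X=\E[e_{k+1}\mid\cF_k]$ and $Z=e_{k+1}-X$. By (G1), a vector $v$ that is normal at $y_k$ or at $Y_{kh}$ satisfies $|\langle e_k,v\rangle|\le|v||e_k|^2/2$. Apply this to the conditional means of $\mathsf n$ and $\mathsf n'$, and expand $|X|^2$. This gives
\[
 |X|^2\le(1+C\eps^2)|e_k|^2+C\eps^{-2}\bigl|\E[\mathsf b-\mathsf b'\mid\cF_k]\bigr|^2+C\eps^4 .
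\]
Hence $\|X\|_8^2\le(1+C\eps^2)\|e_k\|_8^2+C\eps^4$. By (G3) and \eqref{eq:mbn}, $\|Z\|_8\le C\eps\|e_k\|_8+C\eps^2$.

The function $\lambda\mapsto\|X+\lambda Z\|_8^2$ has derivative zero at $0$. By H\"older's inequality its second derivative is at most $14\|Z\|_8^2$ \citep[cf.][]{pinelis1994}. Therefore
\[
 \|e_{k+1}\|_8^2\le\|X\|_8^2+7\|Z\|_8^2\le(1+C\eps^2)\|e_k\|_8^2+C\eps^4 .
\]
After $k_0\le2\eps^{-2}$ steps, the difference $e$ at the end of the block satisfies $\|e\|_8\le C\eps$.

\paragraph{Step 4: geodesic distance.} Let $\Gamma$ be the geodesic distance between the two endpoints. One step of $(y_k)$ has geodesic length at most $4|u|$. So the chain travels at most $C/\eps$ in $L^4$ during the block.

The Gauss equation gives $\operatorname{Ric}\ge-2d$. If $r$ is the distance from the starting point, Laplacian comparison gives $\mathcal Lr^4\le Cd(1+r^4)$ off the cut locus. In It\^o's formula for the radial process, the cut locus contributes a nonpositive term \citep[Theorem~3.5.1]{hsu2002}. Since $t\le2/d$, Gr\"onwall's lemma yields, from any starting point,
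\begin{equation}\label{eq:move}
 \|\dg(Y_0,Y_t)\|_4\le C .
\end{equation}
Thus $\|\Gamma\|_4\le C/\eps$. By (G3) and $\Pp(|e|>1)\le C\eps^8$,
\[
 \E\Gamma^2\le4\E|e|^2+\|\Gamma\|_4^2\,\Pp(|e|>1)^{1/2}\le C\eps^2 .
\]
This proves the proposition.\qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

Assumption~\ref{ass:g} and the Gauss equation give $\operatorname{Ric}+\operatorname{Hess}_Mg\ge-4d$. Under this bound, $\cP_s$ satisfies the evolution variational inequality for $\KL$ with parameter $-4d$ \citep{ags2014}. The resulting regularization estimate \citep[Proposition~3.1]{ds2008} states that, for all laws $\nu,\nu'$ on $M$,
\begin{equation}\label{eq:evi}
 \KL(\nu\cP_s)\le\KL(\nu')+\frac{2d}{1-e^{-4ds}}\,\Wi(\nu,\nu')^2 .
\end{equation}
The log-Sobolev inequality gives $\KL(\nu\cP_s)\le e^{-2s/\Lambda}\KL(\nu)$.

Let $H_j=\KL(\mu_j\cP_t)$. It is finite by \eqref{eq:evi} with $\nu'=\pi_M$. Apply \eqref{eq:evi} with $s=t/2$, $\nu=\mu_{j+1}$ and $\nu'=\mu_j\cP_t$. Then use entropy decay for the remaining time $t/2$. Since $t/\Lambda\ge1/K$,
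\begin{equation}\label{eq:rec}
 H_{j+1}\le e^{-1/K}(H_j+Cd\eta^2),\qquad\text{and so}\qquad H_j\le e^{-j/K}H_0+CKd\eta^2 .
\end{equation}

It remains to bound $H_0$. By \eqref{eq:move}, the constant sequence equal to the point mass at any $y\in M$ satisfies the hypothesis of the lemma with $\eta=C$. Letting $j\to\infty$ in \eqref{eq:rec} for this sequence shows that $\KL(\cP_t(y,\cdot))\le CKd$. By convexity, $H_0\le CKd$ for every $\mu_0$. Now \eqref{eq:T2} gives
\[
 \Wi(\mu_{j+1},\pi_M)\le\eta+\sqrt{2KH_j/d}\le CK\bigl(e^{-j/(2K)}+\eta\bigr),
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:langevin}}

By Proposition~\ref{prop:track}, Lemma~\ref{lem:entropy} applies to $\mu_j=\Law(y_{jk_0})$ with $\eta=C\eps$. Taking $j=\lceil2K\log(1/\eps)\rceil$ gives $W_2(\Law(y_{n_{\rm it}}),\pi_M)\le CK\eps$. Passing from $y_{n_{\rm it}}$ to $x_{n_{\rm it}}$ costs at most $C\eps^2$. Each step makes at most $1+6J$ queries.\qed

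\subsection{Proof of Lemma~\ref{lem:compare}}

Let $x=y+w\in M'$ with $y=P_M(x)$. The differential of $P_M$ at $x$ is $(I-S_w)^{-1}T_y$, where the shape operator $S_w$ acts on the tangent space at $y$ and $\|S_w\|\le C\Delta$. Let $\alpha_1,\dots,\alpha_d$ be the principal angles between the two tangent spaces. By hypothesis, $\sin\alpha_i\le1/2$ and $\sum_i\sin^2\alpha_i\le CB$. So $P_M:M'\to M$ has a $2$-Lipschitz inverse for the geodesic distances, and its Jacobian
\[
 \det(I-S_w)^{-1}\prod_i\cos\alpha_i
\]
lies in $[e^{-CB},e^{CB}]$. Also $|g(x)-g(y)|\le CB$. Hence $\nu=(P_M)_\#\pi_{M'}$ has density in $[e^{-CB},e^{CB}]$ with respect to $\pi_M$. The log-Sobolev claim follows from the Holley--Stroock and Lipschitz rules.

We have $\KL(\nu)\le CB$. If $B\le1$, then also $\KL(\nu)\le\chi^2(\nu\,|\,\pi_M)\le CB^2$. By \eqref{eq:T2},
\[
 W_2(\pi_{M'},\pi_M)\le C\Delta+C\sqrt\Lambda\min\{B,\sqrt B\}.
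\]
The second term absorbs the first because $\Lambda\ge1/d$.\qed

\subsection{Proof of Proposition~\ref{prop:surrogate}}

Put $\beta=D\Delta$ and $\sigma=\sqrt{\Delta/d}$. We use the relations
\[
 B\le\beta\le c,\qquad \Delta=\sigma\sqrt B,\qquad\sigma\sqrt d=\theta,\qquad\sigma\sqrt D\le\sqrt\beta .
\]
Under Assumption~\ref{ass:A}, the maps $\hT$ and $\hp$ are deterministic and Borel.

\paragraph{Step 1: pointwise estimates.} Suppose $d_A(z)\le1/5$, a condition that one query decides. Let $T$ be the tangent projector at $P_M(z)$. Define $p(z):=\cO(\hp(z))\in A$. By Lemma~\ref{lem:routine},
\begin{equation}\label{eq:p}
 |p(z)-P_M(z)|\le C(\Delta+\theta d_M(z)).
\end{equation}
Applying $\hT_z$ to the $D$ coordinate vectors gives a matrix within Frobenius distance $C\sqrt\beta$ of $T$. Let $V$ be the matrix of its top $d$ left singular vectors. Then $\|(I-T)V\|\le C\sqrt\beta$, so the singular values of $TV$ lie in $[1/2,1]$. Applying $\hT_z$ to the $d$ columns of $V$ gives a matrix $V'$ with $\|V'-TV\|_F\le C\sqrt B$. Let $\widehat N(z)$ be the projector onto the orthogonal complement of the range of $V'$. Then
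\begin{equation}\label{eq:Nhat}
 \|\widehat N(z)-(I-T)\|_F\le C\sqrt B .
\end{equation}
If $d_A(z)>1/5$, set $p(z)=z$ and $\widehat N(z)=I$. Evaluating both maps takes $CD\log(1/\Delta)$ queries.

\paragraph{Step 2: Gaussian averaging.} For $\xi\sim\mathcal N(0,I_D)$, define the smooth maps
\[
 \Phi(x):=\E\,p(x+\sigma\xi),\qquad\overline N(x):=\E\,\widehat N(x+\sigma\xi).
\]
Fix $x$ with $d_M(x)<\sigma$. Put $y=P_M(x)$ and $z=x+\sigma\xi$, so that $T_y(z-y)=\sigma T_y\xi$. We claim that
\begin{equation}\label{eq:three}
 \|p(z)-y-T_y(z-y)\|_2\le C\sigma\sqrt\beta,\quad
 \|N_y(p(z)-y)\|_2\le C\Delta,\quad
 \E\|\widehat N(z)-N_y\|_F^2\le CB .
\end{equation}
The event $\{\sigma|\xi|>1/10\}$ has probability at most $e^{-c/\sigma^2}$. We always have $|p(z)-z|\le1$ and $\|\widehat N(z)-N_y\|_F^2\le2d\le2/\sigma^2$. So this event contributes at most $C\sigma^2$ to each of the three $L^2$ norms, which is within the claimed bounds.

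On its complement, $d_A(z)\le1/5$, and \eqref{eq:lin2} and \eqref{eq:p} give
\[
 |p(z)-y-\sigma T_y\xi|\le4\sigma|T_y\xi||z-y|+C\Delta+C\theta|z-y| .
\]
The right side has $L^4$ norm at most $C\sigma\sqrt\beta$, which proves the first bound. It also shows that on this event $p(z)-y$ has $L^4$ norm at most $C\theta$. Since $d_M(p(z))\le\Delta$, (G1) gives $|N_y(p(z)-y)|\le\Delta+(|p(z)-y|+\Delta)^2/2$, and the second bound follows. The third follows from \eqref{eq:Nhat}, (G3) and $|P_M(z)-y|\le2\sigma|T_y\xi|$.

The derivatives of a Gaussian average are Hermite coefficients. For a vector- or matrix-valued $f$, Bessel's inequality therefore gives
\[
 \bigl\|\nabla^j_x\,\E f(x+\sigma\xi)\bigr\|_F\le2\sigma^{-j}\bigl(\E\|f(x+\sigma\xi)\|_F^2\bigr)^{1/2},\qquad j=0,1,2 .
\]
Apply this to the three functions of $z$ in \eqref{eq:three}, holding $y$ fixed. At $x$ we obtain
\begin{gather}
 |\Phi-y|\le\sigma,\quad\|\nabla\Phi\|\le2,\quad\|\nabla^2\Phi\|\le C/\sigma,\quad
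 |N_y(\Phi-y)|\le C\Delta,\quad\|N_y\nabla\Phi\|_F\le C\sqrt B,\label{eq:Phi}\\
 \|\overline N-N_y\|_F\le C\sqrt B,\qquad\|\nabla\overline N\|_F\le C\sqrt B/\sigma,\qquad\|\nabla^2\overline N\|\le C/\sigma^2 .\label{eq:Nbar}
\end{gather}
Let $\Pi(x)$ be the spectral projector of $\overline N(x)$ for the eigenvalues above $1/2$. It has rank $D-d$. It is a contour integral of the resolvent of $\overline N(x)$ over $|\lambda-1|=1/2$, where the resolvent is bounded by an absolute constant. By the resolvent identity, $\Pi$ also satisfies \eqref{eq:Nbar}.

\paragraph{Step 3: the manifold.} On $\{d_M<\sigma\}$, define $F(x):=\Pi(x)(x-\Phi(x))$. With $y=P_M(x)$,
\[
 \nabla F-N_y=(\Pi-N_y)(I-\nabla\Phi)-N_y\nabla\Phi+(\nabla\Pi)(x-\Phi).
\]
Thus \eqref{eq:Phi} and \eqref{eq:Nbar} give
\begin{equation}\label{eq:F}
 \|\nabla F(x)-N_y\|_F\le C\sqrt B,\qquad\|\nabla^2F(x)\|\le C/\sigma,\qquad|F(y)|\le C\Delta+C\sigma\sqrt B\le C\Delta .
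\end{equation}
For each $y\in M$, the map $w\mapsto w-N_yF(y+w)$ is therefore a $\frac12$-contraction of the normal ball of radius $\sigma/2$ into itself. Its fixed point $w(y)$ satisfies $|w(y)|\le C\Delta$, and it is smooth in $y$ by the implicit function theorem. Since $N_y$ is injective on the range of $\Pi(y+w)$, this fixed point is the only zero of $F$ in the normal ball. Set
\[
 \tM:=\{y+w(y):y\in M\}.
\]
Then $P_M:\tM\to M$ is a diffeomorphism.

Let $x\in\tM$, with tangent projector $\widetilde T_x$. We have $\nabla F(x)\widetilde T_x=0$, so $\|N_y\widetilde T_x\|_F\le C\sqrt B$. This verifies the hypotheses of Lemma~\ref{lem:compare}. By \eqref{eq:F}, $\nabla F(x)$ has $D-d$ singular values in $[1/2,2]$. Its kernel is therefore exactly the tangent space.

If $x'\in\tM$ and $|x'-x|\le\sigma/2$, Taylor's formula gives $|\nabla F(x)(x'-x)|\le C|x'-x|^2/\sigma$. Hence
\[
 |(I-\widetilde T_x)(x'-x)|\le C|x'-x|^2/\sigma .
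\]
The same bound is immediate if $|x'-x|>\sigma/2$. By (G1), $\Reach(\tM)\ge\widetilde\tau=c_1\sigma$.

\paragraph{Step 4: computing nearest points.} The values and first derivatives of $\Phi(x)-x$ and $\overline N(x)$ are Gaussian expectations with variances at most $(D/\Delta)^C$. Near their true values, $F(x)$ and $\nabla F(x)$ are Lipschitz functions of these quantities, with polynomially bounded constants. Let $0<\alpha\le c$. By Chebyshev's inequality, sample averages using $(D/(\Delta\alpha))^C$ queries give estimates $\check F,\check J$ with
\[
 |\check F-F(x)|\le\alpha\sigma,\qquad\|\check J-\nabla F(x)\|\le\alpha,
\]
except with probability $\alpha$. Let $\mathsf J$ be a best approximation of $\check J$ of rank $D-d$, and let $\mathsf J^+$ be its pseudoinverse. Starting from $x=z$, repeat the Gauss--Newton step
\[
 x':=z-\mathsf J^+\bigl(\check F+\mathsf J(z-x)\bigr).
\]

Put $x^*=P_{\tM}(z)$ and $\mathsf J_*=\nabla F(x^*)$, and suppose $\rho:=|x-x^*|\le\widetilde\tau$. By \eqref{eq:F},
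\[
 \|\mathsf J-\mathsf J_*\|\le C(\rho/\sigma+\alpha),\qquad|\check F-\mathsf J_*(x-x^*)|\le C\rho^2/\sigma+\alpha\sigma .
\]
The two matrices have equal rank, and their nonzero singular values are bounded below. So also $\|\mathsf J^+-\mathsf J_*^+\|\le C(\rho/\sigma+\alpha)$ \citep{wedin1973}. The vector $z-x^*$ is normal to $\tM$, so $\mathsf J_*^+\mathsf J_*(z-x^*)=z-x^*$. It follows that
\[
 |x'-x^*|\le C(\rho/\sigma+\alpha)\widetilde\tau+C\alpha\sigma\le\rho/2+C\alpha\sigma,
\]
after decreasing $c_1$. Take $\alpha=c\eta^2$. All iterates then stay within $\widetilde\tau$ of $x^*$. After $C\log(2/\eta)$ steps the error is at most $\eta$, and the total failure probability is at most $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Note that $\sqrt\Lambda\min\{B,\sqrt B\}=\sqrt K\min\{\sqrt d\,\Delta,\sqrt\Delta\}$.

\paragraph{Part I. Unlimited queries.} Choose any $M'$ that satisfies Assumption~\ref{ass:M} and $d_H(A,M')\le\Delta$, and output a sample from $\pi_{M'}$. We check the hypotheses of Lemma~\ref{lem:compare}.

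Let $x\in M'$ and $y=P_M(x)$, so $|x-y|\le2\Delta$. Let $u$ be a unit tangent vector of $M'$ at $x$. By \eqref{eq:lin2} for $M'$, the point $x+\theta u$ is within $6\Delta$ of some $y'\in M$. By (G1),
\[
 \theta|N_yu|\le8\Delta+|y'-y|^2/2\le C\Delta .
\]
So $\|T'_x-T_y\|=\|N_yT'_x\|\le C\theta$, and $\|N_yT'_x\|_F^2\le CB$. It follows that $P_M:M'\to M$ is a local diffeomorphism. It is onto because its image is open and closed. If $x,x'\in M'$ have the same image $y$, then $v=x'-x$ is normal at $y$ and $|v|\le4\Delta$. Then (G1) for $M'$ gives $|v|/2\le|(I-T'_x)v|\le|v|^2/2$, so $v=0$. Lemma~\ref{lem:compare} now applies.

\paragraph{Part II. Polynomially many queries.} By Proposition~\ref{prop:surrogate} and Lemma~\ref{lem:compare}, $\pi_{\tM}$ is within the claimed distance of $\pi_M$. Also, $(\tM,g)$ satisfies Assumptions~\ref{ass:M} and~\ref{ass:g} with parameters $\widetilde\tau$ and $\widetilde K=CK/\widetilde\tau^2$. Choose $\widetilde\Delta=(\Delta/(DK))^{C}$ so small that Theorem~\ref{thm:langevin}, applied to $\tM$ with a $\widetilde\Delta$-projector, gives error at most $\Delta$. The number $n$ of projector calls is at most $(DK/\Delta)^C$.

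Run Algorithm~\ref{alg:main} on $\tM$, using Proposition~\ref{prop:surrogate} with some $\eta\le\widetilde\Delta$ as the projector. Obtain the initial point by projecting $x_0$. This is allowed because $d_{\tM}(x_0)\le C\Delta\le\widetilde\tau/4$.

Compare this run with an ideal run in which each failed projection is replaced by the exact one. Theorem~\ref{thm:langevin} applies to the ideal run, whose output lies within distance $n+1$ of $x_0$. Let the actual run return $x_0$ if an operation is undefined or its output is farther away than this. The two runs differ with probability at most $(n+1)\eta$. So their output laws are within $W_2$-distance $2(n+1)^{3/2}\sqrt\eta$. A polynomially small $\eta$ makes this at most $\Delta$.\qed

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Let $m=\lfloor d/2\rfloor$ and $n=d-m$. Let $\Sigma\subset\R^{n+1}$ be the sphere of radius $R\ge1$ about the origin. For a positive function $\varrho$, define
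\[
 M_\varrho:=\{(\varrho(z)w,\,z):w\in\Sph^m,\ z\in\Sigma\}\subset\R^{d+2}.
\]
We first prove a lemma that serves both lower bounds.

\begin{lemma}[Warped products]\label{lem:warp}
Let $d\ge2$. Suppose $\varrho$ is smooth on $\{|z|\le R\}$, with $c\le\varrho\le C$ and $|\nabla\varrho|+\|\nabla^2\varrho\|\le C$. Then $\Reach(M_\varrho)\ge c$. Under the uniform law on $M_\varrho$, the coordinate $z$ has density proportional to $\varrho^m(1+|\nabla_\Sigma\varrho|^2)^{1/2}$ on $\Sigma$. If the law on $\Sigma$ with density proportional to $\varrho^m$ has log-Sobolev constant $CR^2/d$, then so does the uniform law on $M_\varrho$, with a larger $C$.
\end{lemma}

\begin{proof}
The map $\Psi(w,z)=(\varrho(z)w,z)$ is bi-Lipschitz on $\Sph^m\times\Sigma$ for the Euclidean distance. Its first two derivatives are bounded on the convex hull of this set. For $p,p'\in\Sph^m\times\Sigma$, the vector $p'-p$ is within $|p'-p|^2/2$ of the tangent space at $p$. By Taylor's formula, $\Psi(p')-\Psi(p)$ is within $C|p'-p|^2$ of the tangent space of $M_\varrho$ at $\Psi(p)$. So (G1) gives the reach bound.

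The induced metric is $\varrho^2g_{\Sph^m}+g_\Sigma+d\varrho\otimes d\varrho$. Hence $w$ is uniform and independent of $z$, and $z$ has the stated density. The square-root factor is bounded. The last claim follows from Holley--Stroock, tensorization and the Lipschitz bound for $\Psi$.
\end{proof}

\paragraph{Choice of units.} In both lower bounds we choose the unit of length so that $\tau$ is a sufficiently small absolute constant. We take $R=c\tau\sqrt K$ with $c$ small. Then $R\ge1$ for $K\ge C$. The manifolds of Lemma~\ref{lem:warp} satisfy Assumptions~\ref{ass:M} and~\ref{ass:g} with $g=0$. In these units, $\Delta\asymp\delta$ and $R\asymp\sqrt K$.

\paragraph{Two manifolds with the same reconstruction.} Put $s=R/\sqrt n$, $b=\max\{1,m\Delta\}$ and $\ell=C_2s\sqrt b$, where $C_2$ is a large constant. Let
\[
 \varrho_\pm(z):=1\pm\Delta\tanh(z_1/\ell).
\]
Since $\ell^2\ge\Delta/2$, the derivative bounds of Lemma~\ref{lem:warp} hold. The Hessian of $m\log\varrho_\pm$ on $\Sigma$ has norm at most
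\[
 Cm\Delta\bigl(\ell^{-2}+(\ell R)^{-1}\bigr)\le\frac{Cn}{C_2R^2}\le\frac{n-1}{2R^2}.
\]
So Bakry--\'Emery gives the required log-Sobolev constant. Both manifolds $M_{\varrho_\pm}$ are within Hausdorff distance $\Delta$ of $A=\Sph^m\times\Sigma$. Their uniform laws $\pi_\pm$ are mirror images under $z_1\mapsto-z_1$, so $W_2(\pi_+,\pi_-)\ge2\E_{\pi_+}z_1$. A sampler has the same output law in both cases. Therefore $\cR_\infty\ge\E_{\pi_+}z_1$.

\paragraph{The shift of the mean.} Under $\pi_+$, the density of $z_1$ is $f\propto\varrho_+^m\,\omega f_0$. Here $\omega$ is even with values in $[1,2]$, and $f_0(u)\propto(1-u^2/R^2)^{(n-2)/2}$ is the density of $z_1$ on the round sphere. Integrating $f_0$ shows that the round sphere gives $\{z_1\ge\lambda s\}$ mass at least $ce^{-C\lambda^2}$ for $0\le\lambda\le\sqrt n/4$. Put $u_0=\gamma s\sqrt b$. For a sufficiently small absolute $\gamma$,
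\[
 \frac{\pi_+(z_1\ge2u_0)}{\pi_+(|z_1|<u_0)}\ge c\exp\{c\gamma m\Delta-C\gamma^2b\}\ge c .
\]
Hence $\pi_+(|z_1|\ge u_0)\ge c$. We have $f(u)\ge f(-u)$ for $u\ge0$, and $f(u)\ge e^{cm\Delta}f(-u)$ for $u\ge u_0$. Pairing $u$ with $-u$ gives
\[
 \E_{\pi_+}z_1\ge cu_0\min\{1,m\Delta\}\ge cs\min\{m\Delta,\sqrt{m\Delta}\}
 \asymp\tau\sqrt K\min\{\sqrt d\,\delta,\sqrt\delta\}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:query}}

We keep $m,n,R,\Sigma$ and the units of Section~\ref{app:info}. Assume first that $d\ge d_0$, a large absolute constant. Define
\[
 r:=\Bigl\lfloor\frac{\min\{D\delta,d\}}{128}\Bigr\rfloor,\qquad
 a:=\min\Bigl\{\sqrt{rn},\frac n{4R}\Bigr\},\qquad
 L:=\frac{aR^2}n .
\]
Here $r$ is the number of hidden directions, $a$ is the strength of a tilt, and $L$ is the resulting displacement of mass. By the hypotheses, $r$ exceeds any prescribed absolute constant. Also
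\begin{equation}\label{eq:param}
 L\le R/4,\qquad aL=\min\{rR^2,n/16\}\ge r,\qquad L\asymp\tau\min\{K\sqrt{D\delta/d},\sqrt K\}.
\end{equation}

\paragraph{Step 1: a tilted law on $\Sigma$.} Let $\nu$ have density proportional to $e^{az_1}$ on $\Sigma$. The Hessian of $az_1$ has norm at most $a/R\le n/(4R^2)$. By Bakry--\'Emery, $\nu$ has log-Sobolev constant $4R^2/n$. In particular $\operatorname{Var}_\nu z_1\le4R^2/n$. Integration by parts gives
\[
 \E_\nu z_1=L\,(1-\E_\nu z_1^2/R^2).
\]
Thus $0\le\E_\nu z_1\le R/4$. This implies $\E_\nu z_1^2\le R^2/2$, and then $\E_\nu z_1\ge L/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:mass}
 \nu(z_1\le L/4)\le64/(aL)\le64/r .
\end{equation}

\paragraph{Step 2: flattening the tilt on a slice.} Write $z=(\zeta,z')$, with $\zeta\in\R^r$ and $\zeta_1=z_1$. We cancel the gradient of the tilt at $\zeta=0$ by the Jacobian of a bi-Lipschitz map, so that the log-Sobolev inequality survives.

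Fix a smooth cutoff $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\rho=\gamma r/a$ and
\[
 \phi(\zeta):=\frac ar\,\zeta_1\,\psi(|\zeta|/\rho),\qquad G(\zeta):=e^{-\phi(\zeta)}\zeta .
\]
Then $|\phi|+|\zeta||\nabla\phi|\le C\gamma$ and $\nabla G=e^{-\phi}(I-\zeta\nabla\phi^\top)$. Fix an absolute $\gamma\le1/4$ so small that $\|\nabla G-I\|\le1/2$ and $|\zeta||\nabla\phi|\le1/2$. Then $G$ is a diffeomorphism of $\R^r$ that is the identity outside $\{|\zeta|\le\rho\}$. By \eqref{eq:param}, $\rho\le L/4\le R/16$. Moreover,
\[
 \det\nabla G=e^{-r\phi}(1-\langle\zeta,\nabla\phi\rangle),\qquad
 |\nabla\phi|+\|\nabla^2G\|\le Ca/r,\qquad\|\nabla^2\phi\|\le Ca^2/r^2 .
\]

On the round sphere, $\zeta$ has density proportional to $e^{v(\zeta)}$, where $v(\zeta)=\frac{n-r-1}2\log(1-|\zeta|^2/R^2)$. Define
\[
 U(\zeta):=aG_1(\zeta)-r\phi(\zeta)+v(G(\zeta))-v(\zeta)\quad\text{for }|\zeta|\le\rho,
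\]
and $U(\zeta):=a\zeta_1$ otherwise. This function is smooth, and
\[
 U(0)=0,\qquad\nabla U(0)=ae_1-ae_1=0 .
\]
For $|\zeta|\le\rho$ we have $\|\nabla^2v\|\le Cn/R^2$ and $|\nabla v|\le Cnr/(aR^2)\le Ca$. Therefore, on $\{|\zeta|\le R\}$,
\[
 |\nabla U|\le Ca\le Cn,\qquad|U|\le CaR\le Cn,\qquad\|\nabla^2U\|\le C(a^2/r+n/R^2)\le Cn .
\]
So $\varrho:=e^{U/m}$ satisfies the pointwise bounds in Lemma~\ref{lem:warp}.

Extend $G$ to a map $\overline G$ of $\Sigma$ by rescaling $z'$ so that the image stays on $\Sigma$. Since $\rho\le R/16$, this map is bi-Lipschitz with absolute constants. It sends the law proportional to $\varrho^m=e^U$ to a law whose density with respect to $\nu$, at the point $\overline G(z)$, is proportional to
\[
 (1-\langle\zeta,\nabla\phi(\zeta)\rangle)^{-1}\in[2/3,2].
\]
Hence the law proportional to $\varrho^m$ has log-Sobolev constant $CR^2/d$, and $M_\varrho$ is admissible. The set $\{z_1\le L/4\}$ is invariant under $\overline G$. So \eqref{eq:mass} and Lemma~\ref{lem:warp} give
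\begin{equation}\label{eq:far}
 \pi_{M_\varrho}(\zeta_1\le L/4)\le C/r\le1/10 .
\end{equation}

\paragraph{Step 3: the hidden embedding.} Place the coordinates $(\varrho w,z')$ in a fixed subspace $V\subset\R^D$ of dimension $d+2-r$. Then $\dim V^\perp\ge D/2$. Place the remaining coordinates at $E\zeta$, where $E:\R^r\to V^\perp$ is a linear isometry. Call the resulting manifold $M=M_E$. Its slice $\{\zeta=0\}$ is a product of two round spheres $M_0\subset V$, which does not depend on $E$. Define
\[
 A_0:=\{x:d_{M_0}(x)\le\Delta\},\qquad A_E:=M_E\cup A_0,
\]
and fix $x_0\in M_0$. Then $d_H(A_E,M_E)\le\Delta$.

Write $x_\perp$ for the component of $x$ in $V^\perp$. Call $x$ \emph{uninformative} if
\[
 \alpha:=|E^\top x|\le\tfrac14\sqrt\delta\,|x_\perp| .
\]
We claim that the oracles of $A_E$ and $A_0$ agree at every uninformative $x$. This is clear if $x\in A_0$ or $d_{A_E}(x)>\tau$, so assume neither holds. Then $d_M(x)\le2\tau$. Since $M\subset V\oplus\operatorname{ran}E$, we have $d_M(x)^2\ge|x_\perp|^2-\alpha^2$. Hence $|x_\perp|\le4\tau$ and $\alpha\le\tau$.

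Let $y=P_M(x)$. Its $\zeta$-coordinate has length at most $3\tau$, so $d_{M_0}(y)\le C\tau$. Put $x^\circ=x-EE^\top x$, let $y^\circ$ be a nearest point of $M_0$ to $x^\circ$, and put $u=x^\circ-y^\circ$. Then $|u|\le C\tau\le\Reach(M)/2$, by our choice of units.

Because $\nabla U(0)=0$, the tangent space of $M$ at $y^\circ$ is the sum of the tangent space of $M_0$ and $\operatorname{ran}E$. The vector $u$ is orthogonal to both, so it is normal to $M$. With $s=|y-y^\circ|$, (G1) gives
\begin{align*}
 d_M(x)^2&=|u|^2+2\langle u,y^\circ-y\rangle+|EE^\top x+y^\circ-y|^2\\
 &\ge|u|^2-s^2/2+(s-\alpha)^2\ \ge\ |u|^2-\alpha^2 .
\end{align*}
On the other hand, $d_{M_0}(x)^2=|u|^2+\alpha^2$ and $d_{M_0}(x)\ge|x_\perp|$. Therefore
\begin{equation}\label{eq:hide}
 d_{M_0}(x)-d_M(x)\le\frac{2\alpha^2}{d_{M_0}(x)}\le\frac\delta8|x_\perp|\le\frac\Delta2 .
\end{equation}
So $d_{A_0}(x)=d_{M_0}(x)-\Delta<d_M(x)$. Both oracles return the nearest point of $A_0$, which is unique because $\Reach(M_0)\ge1$. This proves the claim.

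\paragraph{Step 4: the query bound.} Choose $E$ uniformly at random. For fixed $x$ with $x_\perp\ne0$, the ratio $|E^\top x|/|x_\perp|$ is distributed as the length of the first $r$ coordinates of a uniform unit vector in $V^\perp$. Its mean is at most $\sqrt{2r/D}\le\sqrt\delta/8$. By concentration on the sphere, $x$ is uninformative except with probability $e^{-cD\delta}$.

Run the sampler, with its budget of $Q$ queries, against the oracle of $A_0$. Its queries and its output $X^\circ$ are independent of $E$. By a union bound, with probability at least $9/10$ all its queries are uninformative. On this event, the run against $A_E$ with the same randomness is identical.

By the symmetry $E\mapsto-E$, we have $\Pp(\langle X^\circ,Ee_1\rangle\le0)\ge1/2$. So for some fixed $E$, the output $X$ of the run against $A_E$ satisfies
\[
 \Pp(\langle X,Ee_1\rangle\le0)\ge2/5 .
\]
By \eqref{eq:far}, a point $Y\sim\pi_{M_E}$ has $\langle Y,Ee_1\rangle>L/4$ with probability at least $9/10$. Under any coupling, $|X-Y|\ge L/4$ with probability at least $3/10$. Hence $W_2(\Law(X),\pi_{M_E})\ge cL$, and \eqref{eq:param} gives the theorem for $d\ge d_0$.

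\paragraph{Step 5: bounded intrinsic dimension.} If $d<d_0$, take $V=M_0=\{0\}$ and $r=d+1$. Then $r\le D\delta/128$, because $D\delta\ge C$. Let $M_E$ be the image under $E$ of the sphere of radius $R$ centered at $Re_1\in\R^{d+1}$. It contains the origin and is admissible. Here $d_{M_0}(x)^2-d_M(x)^2\le\alpha^2$ holds directly, so \eqref{eq:hide} remains valid. The final bound in \eqref{eq:far} holds with $L=cR$. Step 4 then gives error at least $cR\asymp\tau\sqrt K$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) combines Theorems~\ref{thm:linear} and~\ref{thm:info}. Part (b) follows from the same theorems, since $\cR_Q\ge\cR_\infty$ and $d\delta\le1$.

In part (c), the inequality $Q_*\le e^{cD\delta}$ forces $D\delta\ge C$, so Theorem~\ref{thm:query} gives both lower bounds. If $\delta\le d/(KD)$, then $\eps\le K^{-1/2}$ is small. Theorem~\ref{thm:langevin} then gives the upper bound with at most $Q_*$ queries.\qed

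\subsection{Proof of Proposition~\ref{prop:sphere}}

The unit sphere has reach $1$ and Ricci curvature $d-1$. We have $|\nabla g|=d/4$, $\nabla^2g=0$ and $\operatorname{Hess}_Mg\ge-d/4$. Thus $\operatorname{Ric}+\operatorname{Hess}_Mg\ge d/4$, and Assumption~\ref{ass:g} holds with $\tau=1$ and $K=4$. Since $\eps=\sqrt{3\Delta}$, the two claims follow from Theorems~\ref{thm:langevin} and~\ref{thm:linear}.\qed

\end{document}
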